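# Optimal decay rates for a nearly circular bubble controlled by its surface tension in planar Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Court proposed an interface feedback force that brings a two-dimensional Stokes bubble to a circle at any prescribed exponential rate. We determine which rates remain possible when the force must come from a variation of the surface tension. The two fluids have equal viscosities and fill the plane, and the initial interface is analytic, non-circular and close to a circle. The tension is nonnegative and has a fixed mean, with no prescribed bound on its amplitude. For the nonlinear system we prove that the decay rate is an integer multiple of the capillary rate, and that this integer is bounded independently of the control. For small perturbations in an open dense set of directions we find the best integer exactly, through an extremal problem for univalent functions. The theorem of de Branges gives the sharp threshold below which no tension improves on the uncontrolled rate. We also derive an obstruction in large bounded containers.

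**Contents.** 1. Introduction. 2. Functional setting and preliminaries. 3. Change of variables and system transformation. 4. On the linearized system. 5. Decay rates for the nonlinear system. 6. Optimal stabilization of the nonlinear system. 7. Comments on possible extensions. A. Appendix.

## 1 Introduction

The main theorem of [Cou22] states that a nearly circular bubble in a bounded two-dimensional Stokes fluid can be stabilized, up to translations, at an arbitrary exponential rate. The control is described there as a force of surface tension type, but it is allowed to be any vector field on the interface. Surfactants and electrochemical devices act on one nonnegative scalar, the tension itself. We ask how much of the theorem can be kept with such controls. The answer depends on the initial shape, through the coefficients of univalent functions.

### 1.1 The model

Let $\Omega$ be the plane $\mathbb R^2\simeq\mathbb C$ or a smooth bounded domain. The interface $\Gamma(t)$ is a Jordan curve with arc length $\ell$, unit tangent $\tau$, outward normal $\mathbf n$ and normal velocity $V$. With $\sigma(u,p)=\nu(\nabla u+\nabla u^T)-p\,\mathrm I$, the system is

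$$
\begin{aligned}
&\operatorname{div}\sigma(u,p)=0,\quad \operatorname{div}u=0&&\text{in }\Omega\setminus\Gamma(t),\\
&u=0&&\text{on }\partial\Omega,\text{ or at infinity},\\
&[u]=0,\quad -[\sigma(u,p)]\mathbf n=\partial_\ell(\gamma\tau),\quad V=u\cdot\mathbf n&&\text{on }\Gamma(t).
\end{aligned}\tag{1.1}
$$

This is the system of [Cou22] without volume forces, with control $g=\partial_\ell((\gamma-\mu)\tau)$, where $\mu>0$ is the natural tension.

The enclosed area $\pi r^2$ is conserved. A curve of this area that is $C^1$-close to a circle can be written

$$
\Gamma=\big\{c+r\sqrt{1+2h(\theta)}\,e^{i\theta}\big\},\qquad h(\theta)=2\operatorname{Re}\sum_{n\ge2}h_ne^{in\theta}.\tag{1.2}
$$

The area removes the Fourier mode $0$, and the choice of the centre $c$ removes the modes $\pm1$. We call such an $h$ a *profile*. The quantity $r\|h\|_{L^\infty}$ is comparable to the Hausdorff distance from $\Gamma$ to the set of all circles. Lower bounds for it therefore also apply to the Lagrangian displacements of [Cou22].

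A tension $\gamma(t,\theta)$ is *admissible* if it is measurable, its $\theta$-derivatives of all orders are bounded on bounded time intervals, and

$$
\gamma\ge0,\qquad \frac1{2\pi}\int_0^{2\pi}\gamma(t,\theta)\,d\theta=\mu .
$$

It may be an open-loop control or the output of any feedback law. Fixing the mean only fixes the clock: if the mean is $\mu(t)$, locally bounded above and away from zero, then $\mu t$ is replaced by $\int_0^t\mu$. In particular, the exponential rates are unchanged if $\mu(t)\to\mu$.

A *solution* is a pair $(c,h)$ that is locally Lipschitz in time with values in $\mathbb C\times C^k(\mathbb T)$ for every $k$, and satisfies (1.1).

When $\gamma$ is given by an elastic law, (1.1) is the Peskin problem. Exponential convergence to circles is proved in [MRS19, TW23], general laws are treated in [GH23], and the generic sharp rate in dimension 3 is identified in [GHKMZ26]. Tong and Wei [TW23] showed that a circular string stays circular whatever its stretching. They also obtained upper bounds for the shape that do not depend on the stretching. Their work is the closest to ours. Here we prove lower bounds, and we optimize over all tensions.

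### 1.2 Main result

Set

$$
\lambda_0=\frac{\mu}{4\nu r},\qquad \|h\|_a^2=\sum_{n\ge2}n^2e^{2an}|h_n|^2 ,
$$

and let $\mathcal Z_a$ be the space of profiles with $\|h\|_a<\infty$. Every real-analytic profile belongs to some $\mathcal Z_a$ with $a>0$.

**Theorem 1.1.** *Let $\Omega=\mathbb R^2$ and $a>0$. There are $\varepsilon_0,C>0$, depending only on $a$, with the following property. For every initial profile with $0<\|h^0\|_a\le\varepsilon_0$ and every admissible tension, (1.1) has a unique global solution. There is an integer $k$ such that $e^{k\lambda_0t}\|h(t)\|_{L^\infty}$ stays between two positive constants, and*

$$
2\le k\le C\log\big(\|h^0\|_a/\|h^0\|_0\big).
$$

Thus no non-circular bubble in this neighbourhood can be stabilized at an arbitrary rate. Let $k_{\max}(h^0)$ be the largest $k$ over all admissible tensions.

To compute it, let $\mathcal S$ be the class of univalent functions $f(w)=w+a_2w^2+\cdots$ on the unit disc $\mathbb D$. Let $\mathcal S^\circ$ be the subclass of functions $F(\vartheta w)/\vartheta$ with $F\in\mathcal S$ and $0<\vartheta<1$. For a nonzero analytic profile $H$ put

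$$
\Big\langle H,\sum_{n\ge2}F_nw^n\Big\rangle=\sum_{n\ge2}H_nF_n,\qquad \operatorname{ord}(H,f)=\min\{j\ge2:\langle H,f^j\rangle\ne0\},
$$

$$
N(H)=\sup_{f\in\mathcal S}\operatorname{ord}(H,f),\qquad N^\circ(H)=\sup_{f\in\mathcal S^\circ}\operatorname{ord}(H,f).
$$

**Theorem 1.2.** *Let $\Omega=\mathbb R^2$ and $H\in\mathcal Z_a\setminus\{0\}$. Then $N(H)<\infty$, and there are $\varepsilon_H,c_H>0$ such that the following holds for $h^0=\varepsilon H$ with $0<\varepsilon\le\varepsilon_H$.*

1. *Every admissible tension gives $\|h(t)\|_{L^\infty}\ge c_H\,\varepsilon\,e^{-N(H)\lambda_0t}$ for all $t\ge0$.*
2. *Some smooth positive admissible tension, equal to $\mu$ for large $t$, gives $k\ge N^\circ(H)$.*

*For $H$ in an open dense subset of $\mathcal Z_a$ we have $N^\circ(H)=N(H)$, and hence $k_{\max}(\varepsilon H)=N(H)$.*

**Corollary 1.1.** *Let $\Omega=\mathbb R^2$, let $H$ be an analytic profile, and let $\varepsilon>0$ be small depending on $H$. If*

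$$
|H_2|>\sum_{n\ge3}\frac{n^3-n}{6}\,|H_n|,
$$

*then $k_{\max}(\varepsilon H)=2$. None of these weights can be lowered. More precisely, for $H=\cos2\theta+\beta\cos n\theta$ with $n\ge3$,*

$$
\begin{cases}
k_{\max}(\varepsilon H)=2&\text{if }|\beta|<\frac6{n^3-n},\\[2pt]
3\le k_{\max}(\varepsilon H)\le n-1&\text{if }\frac6{n^3-n}<|\beta|<\frac{n-2}4,\\[2pt]
k_{\max}(\varepsilon H)=n&\text{if }|\beta|>\frac{n-2}4 .
\end{cases}
$$

So no tension improves the rate of the slightly elliptic profile $\varepsilon\cos2\theta$. A wrinkle of frequency $n$ and relative height just above $6/(n^3-n)$ makes an improvement possible.

The lower bound has the following consequence in the bounded setting of [Cou22].

**Theorem 1.3.** *Let $H$ and $\varepsilon$ be as in Theorem 1.2, let $\lambda>N(H)\lambda_0$ and $K>0$, and let $\Omega$ be any smooth bounded domain. Suppose that an admissible tension gives a global solution with $h^0=\varepsilon H$ such that, for all $t\ge0$,*

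$$
B(c(t),Lr)\subset\Omega\qquad\text{and}\qquad\|h(t)\|_{L^\infty}\le K\varepsilon e^{-\lambda t}.
$$

*Then $\varepsilon\le CL^{-2}$, where $C$ depends only on $a$, $H$, $K$ and $\lambda/\lambda_0$.*

Take $H=\cos2\theta$. A stabilization estimate by tension with a fixed constant and a rate above $2\lambda_0$ can then hold only on a neighbourhood of radius $O(L^{-2})$, if the centre stays at distance at least $Lr$ from the wall.

The control results of [Cou22, Cou23] use unrestricted forces, so they are not contradicted. We know of no earlier lower bound for (1.1) that is uniform over all tensions.

### 1.3 Method

We write an exact equation for $h$ in which the tension enters only through a probability measure. We then linearize in the shape but not in the control. The linear equation is the transpose of the Loewner–Kufarev equation, with the tension as driving measure. Each control therefore determines a Loewner chain $(f_t)$, and the numbers $\langle h(t),f_t^j\rangle$ are conserved up to quadratic errors. To first order, removing the rates $2\lambda_0,\dots,(N-1)\lambda_0$ means choosing $f_0\in\mathcal S$ with $\operatorname{ord}(h^0,f_0)\ge N$.

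Triangular systems for moments, and the associated conserved quantities, are known for a single planar Stokes fluid with a free surface [CHK97, CT98, Cro99]. Exact solutions with variable tension are given in [Sie99]. Our linear system is a two-fluid counterpart of that structure. We exclude superexponential decay by a convexity argument in the spirit of [AN67], applied to the width of the strip of analyticity. The selection of an exact rate follows the pattern of [FS84]. The optimal controls come from a topological shooting argument.

Section 2 collects the norms and the facts on univalent functions. Section 3 derives the equation for $h$, and Section 4 studies its linear part. Theorem 1.1 is proved in Section 5 and the other results in Section 6. Section 7 lists what is left open. The Appendix contains the uniqueness proof.

## 2 Functional setting and preliminaries

From now on we choose units such that $r=\lambda_0=1$.

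### 2.1 Function spaces and notation

Fix $a>0$, put $a_0=a/3$ and $\kappa=\frac14\tanh(a_0/2)$, and choose $M\ge1$ with

$$
\frac3M\sum_{j\ge1}je^{-a_0j}\le\kappa.\tag{2.1}
$$

For $G=\sum_{n\in\mathbb Z}G_ne^{in\theta}$ and $x\ge0$ we use the norms

$$
\|G\|_x^2=\frac12\sum_n\frac{(|n|+M)^3}{\max(|n|,1)}e^{2x|n|}|G_n|^2,\qquad
\|G\|_{x,+}^2=\frac12\sum_n(|n|+M)^3e^{2x|n|}|G_n|^2 .
$$

On profiles the first is equivalent to the norm of Section 1.2, uniformly in $x$. Profiles satisfy

$$
\|h\|_x\le e^{-2(x'-x)}\|h\|_{x'}\quad(x\le x'),\qquad \partial_x\|h\|_x^2=2\|h\|_{x,+}^2 .\tag{2.2}
$$

In particular $\|h\|_a/\|h\|_0\ge e^{2a}$, so the change of norm affects only the constants in the theorems.

Constants $C$ may depend on $a$. Outside the Appendix they never depend on the tension. Since $\sum e^{x|n|}|G_n|\le C\|G\|_x$, Young's inequality gives, uniformly in $x$,

$$
\|FG\|_x\le C\|F\|_x\|G\|_x,\qquad \|FG\|_{x,+}\le C\big(\|F\|_x\|G\|_{x,+}+\|F\|_{x,+}\|G\|_x\big).\tag{2.3}
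$$

If $F=O(w^2)$ is holomorphic in $\mathbb D$ and $x>0$, the Cauchy–Schwarz inequality gives

$$
|\langle h,F\rangle|+|\langle h,wF'\rangle|\le2\|h\|_x\max_{|w|=e^{-x}}|F|.\tag{2.4}
$$

### 2.2 On univalent functions

We use three classical facts.

**(U1)** [Dur83, Chapter 2] The class $\mathcal S$ is compact for locally uniform convergence. Each $f\in\mathcal S$ covers the disc of radius $1/4$ about $0$, and

$$
|f(w)|\le\frac{|w|}{(1-|w|)^2},\qquad|f'(w)|\ge\frac{1-|w|}{(1+|w|)^3}.
$$

**(U2)** Each $f\in\mathcal S$ satisfies $|a_n|\le n$ [dB85]. If $f=w+a_{m+1}w^{m+1}+\cdots\in\mathcal S$, then $|a_{m+1}|\le2/m$ [Pra27].

**(U3)** [Pom75, Section 6.1] A *Herglotz family* is a family $(P_t)_{t\ge0}$ of holomorphic functions on $\mathbb D$, measurable in $t$, with $P_t(0)=1$ and $\operatorname{Re}P_t>0$. Each such family has exactly one *Loewner chain*. This is a family $(f_t)_{t\ge0}$, locally Lipschitz in $(t,w)$, with

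$$
e^{-t}f_t\in\mathcal S,\qquad\partial_tf_t=wP_tf_t'\quad\text{for a.e. }t .
$$

Every element of $\mathcal S$ is the initial element $f_0$ of some chain.

For $N\ge3$ and $\xi=(\xi_2,\dots,\xi_{N-1})\in\mathbb C^{N-2}$, define

$$
R_\xi(\zeta)=\zeta+\sum_{l=2}^{N-1}\xi_l\zeta^l,\qquad \mathcal G_{H,f}(\xi)=\big(\langle H,(R_\xi\circ f)^j\rangle\big)_{2\le j\le N-1}.
$$

**Lemma 2.1.** *Let $H\in\mathcal Z_a\setminus\{0\}$.*

*(a) $N(H)$ is finite, and $\min_{f\in\mathcal S}\max_{2\le j\le N(H)}|\langle H,f^j\rangle|>0$.*

*(b) If $\operatorname{ord}(H,f)=N\ge3$, then $\mathcal G_{H,f}(0)=0$ and $D\mathcal G_{H,f}(0)$ is invertible.*

*(c) The set where $N^\circ=N$ is open and dense in $\mathcal Z_a$.*

*Proof.* (a) Let $f\in\mathcal S$ and $n\ge2$. By Runge's theorem, $(f^{-1})^n$ is a locally uniform limit on the simply connected domain $f(\mathbb D)$ of polynomials divisible by $\zeta^2$. So $w^n$ is a limit of linear combinations of the $f^j$, $j\ge2$. By (2.4), the numbers $\langle H,f^j\rangle$ cannot all vanish. The nested compact sets $\{f:\langle H,f^j\rangle=0\text{ for }2\le j\le N\}$ thus have empty intersection, and one of them is empty. The minimum is positive by compactness.

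(b) The Jacobian has entries $j\langle H,f^{j+l-1}\rangle$ for $2\le j,l\le N-1$. They vanish for $j+l\le N$ and are nonzero on the antidiagonal $j+l=N+1$.

(c) By (a), $N$ is upper semicontinuous. By (b) and the implicit function theorem, $N^\circ$ is lower semicontinuous, because $R_\xi\circ f\in\mathcal S^\circ$ for $f\in\mathcal S^\circ$ and small $\xi$. Since $N^\circ\le N$, the set is open.

For density, let $H\neq0$ be a trigonometric polynomial, and let $H^\vartheta$ have coefficients $\vartheta^{-n}H_n$. Then $\langle H^\vartheta,(F(\vartheta\,\cdot)/\vartheta)^j\rangle=\vartheta^{-j}\langle H,F^j\rangle$. For $\vartheta<1$ close to $1$ this gives

$$
N(H)\le N^\circ(H^\vartheta)\le N(H^\vartheta)\le N(H).\qquad\square
$$

## 3 Change of variables and system transformation

Until Section 6.4 we take $\Omega=\mathbb R^2$. To an admissible tension we associate probability measures and a Herglotz family:

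$$
dm_t=\frac{\gamma(t,\eta)}{2\pi\mu}\,d\eta,\qquad
P_t(w)=\int\frac{1+e^{i\eta}w}{1-e^{i\eta}w}\,dm_t(\eta)=1+2\sum_{j\ge1}\hat m_j(t)w^j .
$$

Here $\hat m_j=\int e^{ij\eta}dm_t$. We have $|\hat m_j|\le1$ and $\operatorname{Re}P_t(w)\ge\frac{1-|w|}{1+|w|}$. We also put

$$
\rho=\sqrt{1+2h},\qquad z=\rho e^{i\theta},\qquad b=\frac{(\rho-i\rho')^2}{\rho\,|\rho-i\rho'|},\qquad D_\eta G(\theta)=\frac{G(\theta)-G(\eta)}{e^{i(\theta-\eta)}-1}.
$$

**Lemma 3.1.** *System (1.1) is equivalent to $\partial_th=-\partial_\theta\Psi$, where*

$$
\Psi=2\operatorname{Im}\int\frac{b(\eta)\,D_\eta h}{\rho+D_\eta\rho}\,dm_t(\eta)+\rho\operatorname{Im}(\bar ve^{i\theta}),\qquad v=\dot c+\int e^{i\eta}b(\eta)\,dm_t(\eta).\tag{3.1}
$$

*Proof.* The velocity is the convolution of $\partial_\ell(\gamma\tau)\,d\ell$ with the Stokeslet $\frac1{4\pi\nu}\big(-\log|X|\,\mathrm I+X\otimes X/|X|^2\big)$. An integration by parts gives, off $\Gamma$,

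$$
u(X)=-\frac1{4\pi\nu}\int_\Gamma\frac{X-Y}{|X-Y|^2}\cos(2\phi)\,\gamma\,d\ell(Y),
$$

where $\phi$ is the angle from $\tau(Y)$ to $X-Y$. Since $\mu=4\nu$, we have $u=(\partial_2\psi,-\partial_1\psi)$ with the continuous stream function

$$
\psi(X)=-\int\sin(2\phi)\,|z'(\eta)|\,dm_t(\eta).\tag{3.2}
$$

After multiplication by $|z'|$, the condition $V=u\cdot\mathbf n$ becomes

$$
\partial_th=\partial_\theta\big(\psi(c+z)-\operatorname{Im}(\bar{\dot c}z)\big).
$$

Write $z=z(\theta)$ and $y=z(\eta)$. Then

$$
e^{-2i\phi}=\tau^2\,\frac{\bar z-\bar y}{z-y}=\frac{\tau^2}{y}\Big(\frac{|z|^2-|y|^2}{z-y}-\bar z\Big).
$$

Substitute the three identities

$$
|z|^2-|y|^2=2(h(\theta)-h(\eta)),\qquad z-y=(e^{i\theta}-e^{i\eta})(\rho+D_\eta\rho),\qquad\frac{\tau^2|z'(\eta)|}y=-e^{i\eta}b(\eta),
$$

and take imaginary parts. This gives (3.1). $\square$

The normalization (1.2) requires the first Fourier coefficient of $\Psi$ to vanish. The last term of $\Psi$ contributes $(\bar v\rho_0-v\rho_2)/(2i)$ to it. For $h$ small in $C^1$, this determines $v$ as a Lipschitz function of $h\in C^1$ that vanishes at $h=0$. We thus have a closed equation for $h$, and $c$ is recovered by integration.

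**Lemma 3.2.** *The equation for $h$ reads*

$$
\dot h_n=-n\Big(h_n+2\sum_{j\ge1}\hat m_jh_{n+j}\Big)+n\,Y_n,\qquad n\ge2,\tag{3.3}
$$

*where $Y=Y(t,h)$ is a profile. There are $\varepsilon_*,C>0$ such that, for all $x\ge a_0$ and $\|h\|_x,\|\tilde h\|_x\le\varepsilon_*$,*

$$
\begin{aligned}
\|Y(h)\|_x&\le C\|h\|_x^2,\\
\|Y(h)-Y(\tilde h)\|_{x,+}&\le C(\|h\|_x+\|\tilde h\|_x)\|h-\tilde h\|_{x,+}+C(\|h\|_{x,+}+\|\tilde h\|_{x,+})\|h-\tilde h\|_x .
\end{aligned}\tag{3.4}
$$

*Proof.* For $k\ge1$,

$$
D_\eta e^{ik\theta}=\sum_{j=0}^{k-1}e^{ij\theta}e^{i(k-j)\eta},\qquad D_\eta e^{-ik\theta}=-\sum_{j=1}^{k}e^{-ij\theta}e^{-i(k-j)\eta}.\tag{3.5}
$$

So the $n$-th Fourier coefficient of $2\operatorname{Im}\int D_\eta h\,dm_t$ is $-i(h_n+2\sum_j\hat m_jh_{n+j})$. This gives (3.3), where $iY_n$ is the $n$-th coefficient of

$$
2\operatorname{Im}\int\Big(\frac{b(\eta)}{\rho+D_\eta\rho}-1\Big)D_\eta h\,dm_t(\eta)+(\rho-1)\operatorname{Im}(\bar ve^{i\theta}).\tag{3.6}
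$$

By (3.5), $D_\eta$ moves frequencies towards $0$ with coefficients of modulus one. It is therefore bounded for both norms, uniformly in $\eta$ and $x\ge a_0$. The functions $\rho-1$ and $(\rho+D_\eta\rho)^{-1}-1$ are obtained from $h$ by this operator and by convergent power series without constant term. We estimate them, and their differences, by (2.3).

The scalars $b(\eta)-1$ and $v$ vanish at $h=0$ and are Lipschitz for the $C^1$ norm. By (2.2), $\|h-\tilde h\|_{C^1}\le Ce^{-2x}\|h-\tilde h\|_x$. This gain absorbs the norm $Ce^x$ of $e^{\pm i\theta}$ in the last term of (3.6).

Each term of (3.6) is thus a product of two factors that vanish at $h=0$. Since $m_t$ has mass one, (2.3) yields (3.4). $\square$

## 4 On the linearized system

In this section $Y$ is a given function of time in (3.3).

### 4.1 The non-homogeneous system

Define

$$
Q_x(h)=\operatorname{Re}\sum_{n\ge2}(n+M)^3e^{2xn}\,\bar h_n\Big(h_n+2\sum_{j\ge1}\hat m_jh_{n+j}\Big).
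$$

**Lemma 4.1.** *For $x\ge a_0$,*

$$
Q_x(h)\ge3\kappa\|h\|_{x,+}^2,\qquad\big|Q_x(h)-\|h\|_{x,+}^2\big|\le\frac2{e^x-1}\|h\|_{x,+}^2 .
$$

*Proof.* With $X_n=(n+M)^{3/2}e^{xn}h_n$,

$$
Q_x(h)=\sum_n|X_n|^2+2\operatorname{Re}\sum_{n,j}\hat m_je^{-xj}\Big(\frac{n+M}{n+j+M}\Big)^{3/2}\bar X_nX_{n+j}.
$$

The second estimate follows from the Cauchy–Schwarz inequality. If the factor $(\cdots)^{3/2}$ is replaced by $1$, Parseval's identity turns the expression into

$$
\frac1{2\pi}\int\Big|\sum_nX_ne^{in\theta}\Big|^2\operatorname{Re}P_t(e^{-x-i\theta})\,d\theta\ \ge\ 4\kappa\sum_n|X_n|^2 .
$$

That factor differs from $1$ by at most $3j/(2M)$. By (2.1), the error is at most $\kappa\sum|X_n|^2$. $\square$

Let $x(t)=a$ or $x(t)=a+2\kappa t$. Let $\mathcal X$ be the space with norm

$$
\|h\|_{\mathcal X}^2=\sup_t\|h(t)\|_{x(t)}^2+\int_0^\infty\|h(t)\|_{x(t),+}^2\,dt .
$$

**Proposition 4.1.** *If the right-hand side below is finite, (3.3) has a unique solution in $\mathcal X$, and*

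$$
\|h\|_{\mathcal X}^2\le C\Big(\|h^0\|_a^2+\int_0^\infty\|Y\|_{x(t),+}^2\,dt\Big).\tag{4.1}
$$

*Proof.* For a solution in $\mathcal X$ we may sum the weighted equations for $|h_n|^2$. By (2.2) and Lemma 4.1,

$$
\frac12\frac d{dt}\|h\|_{x(t)}^2+\kappa\|h\|_{x(t),+}^2\le\|h\|_{x(t),+}\|Y\|_{x(t),+}.\tag{4.2}
$$

This gives (4.1) and uniqueness. If the data have finitely many modes, (3.3) is a finite triangular system. The general case follows by truncating the data and using (4.1). $\square$

### 4.2 The homogeneous system and Loewner chains

Let $(f_t)$ be the Loewner chain of $(P_t)$. Define

$$
I_j(t)=e^{-jt}\langle h(t),f_t^j\rangle,\qquad A_N(t)=\max_{2\le j\le N}|I_j(t)| .
$$

For a fixed $F$, equation (3.3) says that

$$
\frac d{dt}\langle h,F\rangle=-\langle h,wP_tF'\rangle+\langle Y,wF'\rangle .
$$

Every power $f_t^j$ solves $\partial_tF=wP_tF'$, so the first term cancels in $\frac d{dt}\langle h,f_t^j\rangle$. With $B=e^{-a}(1-e^{-a})^{-2}$, (U1) and (2.4) give

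$$
|I_j|\le2B^j\|h\|_a,\qquad|\dot I_j+jI_j|\le2B^j\|Y\|_a .\tag{4.3}
$$

**Proposition 4.2.** *For $N\ge2$ there is $C_N$ such that solutions of (3.3) with $Y=0$ satisfy, for $t,T\ge0$,*

$$
\|h(t+T)\|_a\le C_N\big(A_N(t)+e^{-(N+1)T}\|h(t)\|_a\big).
$$

*Proof.* By density we may assume that $h(t)$ is a trigonometric polynomial. It then remains one. Let $G=e^{-t-T}f_{t+T}\in\mathcal S$. By (U1), $G^{-1}$ is holomorphic and bounded by $1$ on $\{|\zeta|<1/4\}$. Hence, near $0$,

$$
w^n=\sum_{j\ge n}d_{nj}G(w)^j,\qquad|d_{nj}|\le4^j .
$$

The pairing involves only finitely many Taylor coefficients, so (4.3) gives $h_n(t+T)=\sum_{j\ge n}d_{nj}e^{-jT}I_j(t)$. Therefore

$$
\|h(t+T)\|_a\le C\sum_{j\ge2}(5e^{a-T})^j|I_j(t)| .
$$

If $5Be^{a-T}\le1/2$, we bound the terms with $j>N$ by (4.3) and obtain the claim. For the remaining bounded range of $T$, it follows from (4.2). $\square$

## 5 Decay rates for the nonlinear system

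We return to $Y=Y(t,h)$ and write $\delta(t)=\|h(t)\|_a$.

### 5.1 Wellposedness

**Proposition 5.1.** *If $\varepsilon_0$ is small and $\|h^0\|_a\le\varepsilon_0$, there is a unique global solution. It depends continuously in $\mathcal X$ on the tension, for uniform convergence. Moreover,*

$$
\|h(t)\|_{a+2\kappa t}\le\|h^0\|_a,\qquad\delta(t+T)\le e^{-4\kappa T}\delta(t).\tag{5.1}
$$

*For each $N\ge2$ there is $C_N\ge1$ such that, for all $t,T\ge0$,*

$$
A_N(t+T)\ge e^{-NT}A_N(t)-C_N\delta(t)^2,\tag{5.2}
$$

$$
\delta(t+T)\le C_N\big(A_N(t)+e^{-(N+1)T}\delta(t)+\delta(t)^2\big),\tag{5.3}
$$

$$
A_N\le C_N\delta,\qquad A_N\le C_N\|h\|_{L^\infty}^{1/3}\,\delta^{2/3}.\tag{5.4}
$$

*Proof.* Take $x(t)=a+2\kappa t$. By (3.4),

$$
\Big(\int_0^\infty\|Y(h)-Y(\tilde h)\|_{x(t),+}^2dt\Big)^{1/2}\le C\big(\|h\|_{\mathcal X}+\|\tilde h\|_{\mathcal X}\big)\|h-\tilde h\|_{\mathcal X}.
$$

By Proposition 4.1, solving the linear system with source $Y(h)$ is a $\frac12$-contraction of a small ball of $\mathcal X$. Its fixed point satisfies $\|h\|_{\mathcal X}\le C\|h^0\|_a$, and is a solution in the sense of Section 1.1. Uniqueness in that class is Lemma A.1. A change of tension adds a source of norm at most $C\mu^{-1}\|\gamma-\tilde\gamma\|_{L^\infty}\|h\|_{x(t),+}$, which gives the continuity.

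By (4.2) and (3.4), $\|h(t)\|_{x(t)}$ is nonincreasing. Restarting at time $t$ and using (2.2) gives (5.1). Estimate (5.2) follows from (4.3), (3.4) and (5.1).

By (4.1), the nonlinear and homogeneous linear solutions issued from $h(t)$ differ by at most $C\delta(t)^2$ in $\mathcal Z_a$. So Proposition 4.2 gives (5.3).

Finally, (5.4) follows from (4.3), from (2.4) with $x=a/2$, and from Hölder's inequality $\|h\|_{a/2}\le C\|h\|_{L^2}^{1/3}\|h\|_a^{2/3}$. $\square$

### 5.2 A lower bound independent of the control

**Proposition 5.2.** *Let $0<\|h^0\|_a\le\varepsilon_0$, with $\varepsilon_0$ small, and put $\Lambda_0=\log(\|h^0\|_a/\|h^0\|_0)$. Then*

$$
\delta(t)\ge\|h^0\|_0\,e^{-C\Lambda_0(1+t)}.
$$

*Proof.* We work on the maximal interval on which $h(t)\ne0$. The function $\varphi(t,x)=\log\|h(t)\|_x$ is increasing and convex in $x$, with $\partial_x\varphi=\|h\|_{x,+}^2/\|h\|_x^2$. For $a_0\le x<a+2\kappa t$, Lemma 4.1 and (3.4) give

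$$
\partial_t\varphi=-\omega\,\partial_x\varphi,\qquad\omega\ge2\kappa,\qquad|\omega-1|\le\frac2{e^x-1}+C\|h\|_x .
$$

Superscripts $\pm$ denote values on the lines $x^-=a_0+\kappa t$ and $x^+=2a_0+\kappa t$. By (5.1) and (2.2), $|\omega^\pm-1|\le Ce^{-\kappa t}$.

Put $\Lambda=(\varphi^+-\varphi^-)/a_0$. Convexity gives $\partial_x\varphi^-\le\Lambda\le\partial_x\varphi^+$. Both numbers $\omega^\pm-\kappa$ are positive, so

$$
a_0\dot\Lambda=-(\omega^+-\kappa)\,\partial_x\varphi^++(\omega^--\kappa)\,\partial_x\varphi^-\le(\omega^--\omega^+)\Lambda\le Ce^{-\kappa t}\Lambda .
$$

Hence $\Lambda(t)\le C\Lambda(0)\le C\Lambda_0$. It follows that

$$
\frac d{dt}\varphi^-=-(\omega^--\kappa)\,\partial_x\varphi^-\ge-C\Lambda_0 .
$$

By convexity again, $\varphi(t,0)\ge\varphi^--x^-\Lambda$. This proves the bound, which also shows that $h$ never vanishes. $\square$

### 5.3 Proof of Theorem 1.1

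We first note the implication

$$
A_N=O(e^{-\alpha t})\ \text{ with }0<\alpha<N+1\quad\Longrightarrow\quad\delta=O(e^{-\alpha t}).\tag{5.5}
$$

Indeed, for a fixed large $T$ and all large $t$, (5.3) gives $\delta(t+T)\le C_NA_N(t)+\frac12e^{-\alpha T}\delta(t)$, and we iterate.

Suppose now that $\delta=O(e^{-\alpha t})$, which is true for $\alpha=4\kappa$. By (4.3), $\dot I_j+jI_j=O(e^{-2\alpha t})$. So there are constants $I_j^\infty$ such that

$$
I_j=I_j^\infty e^{-jt}+O(e^{-2\alpha t})\quad(2\le j<2\alpha),\qquad I_j=O\big((1+t)e^{-2\alpha t}\big)\quad(j\ge2\alpha).
$$

If all these constants vanish, (5.5) with $N$ large improves $\alpha$ to $3\alpha/2$. By Proposition 5.2, this can happen only finitely many times. We thus reach an $\alpha$ for which there is a least $k<2\alpha$ with $I_k^\infty\ne0$.

Then $A_k=O(e^{-kt})$. By (5.5) and (5.4),

$$
|I_k(t)|\asymp\delta(t)\asymp\|h(t)\|_{L^\infty}\asymp e^{-kt}\qquad(t\to\infty).\tag{5.6}
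$$

Since $h$ is continuous in time and never vanishes, the bounds on $\|h\|_{L^\infty}$ hold for all $t\ge0$. Proposition 5.2 gives $k\le C\Lambda_0$. $\square$

## 6 Optimal stabilization of the nonlinear system

### 6.1 Persistence of the slow modes

**Lemma 6.1.** *For $N\ge2$ there is $K_N$ with the following property. If $A_N(t_0)>K_N\delta(t_0)^2$, then for all $t\ge t_0$*

$$
A_N(t)\ge\tfrac12e^{-N(t-t_0)}A_N(t_0),\qquad\delta(t)\le K_N\Big(1+\frac{\delta(t_0)}{A_N(t_0)}\Big)A_N(t).
$$

*Proof.* Take $t_0=0$ and write $A=A_N$. Fix $T$ with $C_Ne^{-T}\le1/8$, and put

$$
Q=\max\Big(\frac{\delta(0)}{A(0)},\,4C_Ne^{NT}\Big),\qquad\epsilon_i=C_Ne^{NT}Q\,\delta(0)\,e^{-4\kappa iT}.
$$

The hypothesis and (5.4) give $\delta(0)^2/A(0)<1/K_N$ and $\delta(0)<C_N/K_N$. So $\sum_{i\ge0}\epsilon_i\le1/2$ if $K_N$ is large.

We prove by induction that $\delta(iT)\le QA(iT)$. This holds for $i=0$. If it holds for $i$, then (5.1) gives $C_N\delta(iT)^2\le\epsilon_ie^{-NT}A(iT)$. By (5.2),

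$$
A(iT+s)\ge(1-\epsilon_i)e^{-Ns}A(iT),\qquad0\le s\le T.\tag{6.1}
$$

By (5.3), and since $Q\ge4$,

$$
\delta((i+1)T)\le\Big(\frac Q4+\frac Q8+\frac12\Big)e^{-NT}A(iT)\le\frac Q2e^{-NT}A(iT)\le QA((i+1)T).
$$

This closes the induction. The first claim follows from (6.1) and $\prod(1-\epsilon_i)\ge1/2$. For the second, $\delta(iT+s)\le QA(iT)\le2Qe^{NT}A(iT+s)$, and we enlarge $K_N$. $\square$

*Proof of Theorem 1.2, part 1.* Let $N=N(H)$. Whatever the tension, $f_0\in\mathcal S$. So Lemma 2.1(a) gives $A_N(0)\ge c_1\varepsilon$ with $c_1=c_1(H)>0$, while $\delta(0)=\varepsilon\|H\|_a$. For small $\varepsilon$, Lemma 6.1 gives $A_N(t)\ge\frac12c_1\varepsilon e^{-Nt}$ and $\delta\le C(H)A_N$. Then (5.4) bounds $\|h\|_{L^\infty}$ from below by a multiple of $A_N$. $\square$

### 6.2 Construction of the controls

**Lemma 6.2.** *Let $f\in\mathcal S^\circ$ and $N\ge3$. There are $\varrho_0>0$ and a sequence $f^{(i)}\to f$ in $\mathcal S$ with the following property. For each $i$ and $|\xi|\le\varrho_0$, the function $R_\xi\circ f^{(i)}$ is the initial element of the chain of a smooth positive admissible tension, equal to $\mu$ for large $t$. For fixed $i$, the tension and the chain depend continuously on $\xi$.*

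*Proof.* Write $f(w)=F(\vartheta w)/\vartheta$. By (U3), $F$ is the initial element of the chain of a Herglotz family $\Pi_t$. Replace $\Pi_t$ by $1$ for $t\notin[0,i]$ and mollify in time at scale $1/i$. This gives smooth Herglotz families $\Pi^{(i)}_t$, equal to $1$ for large $t$, which converge to $\Pi_t$ for almost every $t$.

By (U1), their chains $F_t^{(i)}$ are locally bounded and locally equi-Lipschitz. Every limit point is a chain of $\Pi_t$. By uniqueness in (U3), $F_0^{(i)}\to F$.

The family $f_t(w)=F_t^{(i)}(\vartheta w)/\vartheta$ is the chain of $P_t(w)=\Pi_t^{(i)}(\vartheta w)$, and $\operatorname{Re}P_t\ge\frac{1-\vartheta}{1+\vartheta}$ on $\overline{\mathbb D}$. Set $f^{(i)}=f_0$. Choose a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Then $f_t^\xi=R_{\chi(t)\xi}\circ f_t$ solves the Loewner–Kufarev equation with

$$
P_t^\xi=P_t+\frac{\chi'(t)\sum_l\xi_lf_t^l}{wf_t'\,R_{\chi(t)\xi}'(f_t)}.
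$$

For $t\le1$ and $|w|\le1$, (U1) bounds $|f_t/w|$ above and $|f_t'|$ below, in terms of $\vartheta$ only. So there is $\varrho_0$, independent of $i$, such that for $|\xi|\le\varrho_0$ the map $f_t^\xi$ is univalent and $\operatorname{Re}P_t^\xi>0$ on $\overline{\mathbb D}$. Also $P_t^\xi(0)=1$, because $l\ge2$. The required tension is

$$
\gamma(t,\eta)=\mu\operatorname{Re}P_t^\xi(e^{-i\eta}).\qquad\square
$$

*Proof of Theorem 1.2, part 2.* Let $N=N^\circ(H)$. If $N=2$, take $\gamma=\mu$. Otherwise choose $f\in\mathcal S^\circ$ with $\operatorname{ord}(H,f)=N$.

By Lemma 2.1(b), there is a closed ball $\mathcal B$ about $0$, of radius at most $\varrho_0$, in which the holomorphic map $\mathcal G_{H,f}$ has only the nondegenerate zero $\xi=0$. Fix $i$ so large that $\mathcal G_{H,f^{(i)}}$ has no zero on $\partial\mathcal B$ and has Brouwer degree one.

For $\xi\in\mathcal B$, solve the nonlinear system from $\varepsilon H$ with the tension of Lemma 6.2, and put

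$$
J(t,\xi)=(I_2(t),\dots,I_{N-1}(t)).
$$

This map is continuous, and $J(0,\cdot)=\varepsilon\,\mathcal G_{H,f^{(i)}}$. For small $\varepsilon$, Lemma 6.1 with index $N-1$ applies at time $0$ to every $\xi\in\partial\mathcal B$. So $J(t,\cdot)$ never vanishes on $\partial\mathcal B$. By homotopy invariance of the degree, for every $T$ there is $\xi^T\in\mathcal B$ with $J(T,\xi^T)=0$.

For this parameter, Lemma 6.1 forces

$$
A_{N-1}(t)\le K_{N-1}\delta(t)^2\tag{6.2}
$$

on $[0,T]$, since otherwise $A_{N-1}(T)>0$. Let $\xi$ be a limit point of $\xi^T$ as $T\to\infty$. Its solution satisfies (6.2) for all $t$. If its exponent $k$ were at most $N-1$, (5.6) and (6.2) would give $e^{-kt}=O(e^{-2kt})$. Hence $k\ge N$.

The remaining assertions of Theorem 1.2 are Lemma 2.1(a) and (c). $\square$

### 6.3 Proof of Corollary 1.1

By (U2), the $n$-th coefficient of $f^2$ has modulus at most

$$
\sum_{j=1}^{n-1}j(n-j)=\frac{n^3-n}6 .
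$$

Under the first hypothesis we therefore have $\langle H,f^2\rangle\ne0$ on $\mathcal S$, so $N(H)=2$.

Now let $H=\cos2\theta+\beta\cos n\theta$. For $|\zeta|<1$, the function $f=w(1-\zeta w)^{-2}$ is in $\mathcal S^\circ$, and

$$
2\langle H,f^2\rangle=1+\beta\zeta^{n-2}\,\frac{n^3-n}6 .
$$

This vanishes for some $\zeta$ when $|\beta|>6/(n^3-n)$, and then $N^\circ(H)\ge3$.

If $\beta\ne0$, then $\langle H,f^n\rangle=\beta/2$ for all $f\in\mathcal S$, so $N(H)\le n$. The equations $\langle H,f^j\rangle=0$ for $j=n-1,\dots,3$ give successively $a_2=\dots=a_{n-2}=0$. The equation for $j=2$ then reads $1+2\beta a_{n-1}=0$. By (U2), $N(H)=n$ requires $|\beta|\ge(n-2)/4$.

Conversely, if $|\beta|>(n-2)/4$, take

$$
f=w(1-\zeta w^{n-2})^{-2/(n-2)},\qquad\zeta=-\frac{n-2}{4\beta}.
$$

This is a rotated dilation of a root transform of the Koebe function, so it lies in $\mathcal S^\circ$. It satisfies $\operatorname{ord}(H,f)=n$. Theorem 1.2 now gives all three cases. $\square$

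### 6.4 Proof of Theorem 1.3

Let $N=N(H)$, and fix $T>0$ with $Ke^{-\lambda T}\le\frac12c_He^{-NT}$. Constants may now depend on $T$. We may assume that $L$ is large, since otherwise the conclusion follows from $\varepsilon\le\varepsilon_H$. Let $h^\infty$ be the solution in $\mathbb R^2$ with the same initial profile and the same $\gamma(t,\theta)$. We claim that

$$
\|h(T)-h^\infty(T)\|_a\le CL^{-2}.\tag{6.3}
$$

Together with Theorem 1.2, this gives $\frac12c_H\varepsilon e^{-NT}\le CL^{-2}$, as required.

Consider a time at which $h$ is small in $C^1$, and put the origin at $c(t)$. Write $u=u^{\rm free}+u^{\rm wall}$, where $u^{\rm free}$ has the stream function (3.2). We have $|\nabla^j\psi(X)|\le C|X|^{-j}$ for $|X|\ge2$ and $0\le j\le2$.

The field $u^{\rm wall}$ solves the homogeneous Stokes system in $\Omega$. It therefore minimizes the Dirichlet integral among divergence-free fields equal to $-u^{\rm free}$ on $\partial\Omega$. Compare it with the field of stream function $-\chi\psi$, where $\chi$ is a cutoff at scale $L$, equal to $0$ on $B_{L/2}$ and to $1$ outside $B_{3L/4}$. This gives

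$$
\|\nabla u^{\rm wall}\|_{L^2(\Omega)}\le C/L .
$$

In $B_L$, the field $u^{\rm wall}$ has a biharmonic stream function $\psi^{\rm wall}$. The Hessian of $\psi^{\rm wall}(L\,\cdot)$ is bounded in $L^2(B_1)$. Interior analytic estimates then give, near the bubble,

$$
\psi^{\rm wall}(z)=\text{affine}+\sum_{j+l\ge2}\psi_{jl}(t)z^j\bar z^l,\qquad|\psi_{jl}|\le(C/L)^{j+l}.
$$

In (3.1), $\Psi$ is replaced by $\Psi-\psi^{\rm wall}(z)$. The constant part has no effect, and the linear part is absorbed into $v$. Regard the $\psi_{jl}$ as given functions of time, extended by zero after the maximal interval on which $h$ is $C^1$-small. By (2.3), the series and the change of $v$ that it causes add to $Y$ a term $Y^{\rm wall}$ with

$$
\|Y^{\rm wall}(0)\|_{a,+}\le CL^{-2},
$$

$$
\|Y^{\rm wall}(h)-Y^{\rm wall}(\tilde h)\|_{a,+}\le CL^{-2}\Big(\|h-\tilde h\|_{a,+}+(\|h\|_{a,+}+\|\tilde h\|_{a,+})\|h-\tilde h\|_a\Big).
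$$

On $[0,T]$, with $x(t)=a$, the contraction of Proposition 5.1 is thus perturbed by $O(L^{-2})$, both in value and in Lipschitz constant. The new fixed point is within $CL^{-2}$ of $h^\infty$ in $\mathcal X$. By Lemma A.1, it equals $h$ as long as $h$ is $C^1$-small. By continuity it equals $h$ on all of $[0,T]$, which proves (6.3). $\square$

## 7 Comments on possible extensions

- **Borderline profiles.** When $N^\circ(H)<N(H)$, for instance at the thresholds of Corollary 1.1, we obtain only $N^\circ(H)\le k_{\max}(\varepsilon H)\le N(H)$.
- **Containers.** Theorem 1.3 does not exclude rapid stabilization by tension in a fixed container, on a small enough neighbourhood. We do not claim that the power $L^{-2}$ is optimal.
- **Other models.** The identity behind Lemma 3.1 uses both dimension 2 and the equality of the viscosities. Analyticity of the data is what makes our estimates uniform over concentrating tensions. We make no claim without these assumptions.

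## A Appendix

### A.1 Uniqueness of smooth solutions

**Lemma A.1.** *Two solutions of (3.1), in the sense of Section 1.1, with the same admissible tension and the same initial data, coincide as long as one of them is small in $C^1$. This remains true if a term $\Phi(t,z)$ is added to $\Psi$, where $\Phi$ is given and its derivatives in $z$ are bounded near the unit circle.*

*Proof.* By continuity in time, it suffices to consider a short interval on which both solutions are $C^1$-small. Let $d$ be the difference of the two profiles, and let

$$
\mathsf Hd(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\cot\frac{\theta-\eta}2\,d(\eta)\,d\eta,\qquad\text{so that }\partial_\theta\mathsf H=|\partial_\theta| .
$$

We have $D_\eta d=-\frac12(d(\theta)-d(\eta))\big(1+i\cot\frac{\theta-\eta}2\big)$. So, for a smooth kernel $E$,

$$
\frac1{2\pi}\int E(\theta,\eta)\,D_\eta d\,d\eta=\frac i2E(\theta,\theta)\,\mathsf Hd+E_1(\theta)\,d+\mathsf Sd,
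$$

where $E_1$ is smooth and $\mathsf S$ has a smooth kernel.

Differentiate $\Psi$ along the segment between the two profiles. The variations of $D_\eta h$ and $D_\eta\rho$ are $D_\eta d$ and $D_\eta(d/\rho)$, and the formula above applies to both. The variation of $b(\eta)$ gives a smoothing operator after an integration by parts in $\eta$. The variation of $v$ is a bounded functional on $L^2$. All other terms, including the variation of $\Phi$, are multiplications by smooth functions. Hence

$$
\partial_td=-\partial_\theta\big(\alpha\,\mathsf Hd+\alpha_1d+\mathsf Sd\big),
$$

where $\alpha$ and $\alpha_1$ are real and smooth, and $\mathsf S$ is smoothing, with bounds uniform on the interval. The coefficient $\alpha$ is the average along the segment of

$$
\frac\gamma\mu\operatorname{Re}\Big(\frac bq-\frac{b\,D_\eta h}{\rho q^2}\Big)\Big|_{\eta=\theta}=\frac{\gamma}{\mu|z'|}\ge0,\qquad q=\rho+D_\eta\rho .
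$$

Here we used $D_\eta h=-i\rho\rho'$ and $q=\rho-i\rho'$ on the diagonal. The pointwise inequality $2d\,|\partial_\theta|d\ge|\partial_\theta|(d^2)$ of [CC04] now yields

$$
\frac12\frac d{dt}\|d\|_{L^2}^2\le-\frac12\int d^2\,|\partial_\theta|\alpha\,d\theta+C\|d\|_{L^2}^2\le C\|d\|_{L^2}^2 .
$$

By Grönwall's lemma $d=0$, and the centres then coincide too. $\square$
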